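# Penalizing shrinkage under exact Type-I error control: how far can the sceptical $p$-value be improved?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The controlled sceptical $p$-value has an exact overall Type-I error rate, but it can declare success when the replication effect estimate is an arbitrarily small fraction of the original one. We ask what fraction can be guaranteed by a criterion with the same overall Type-I error rate, the same bound on the partial Type-I error rate, and at least the same project power at every effect size. The estimates are assumed normal, with known variances and a fixed variance ratio $c$. No criterion can guarantee more than $\max\{0,(c-1)/(2c)\}$, even if it only has to match the project power of the two-trials rule. For $1<c\le10$ and one-sided levels $\alpha\le0.025$ we construct a criterion that attains this bound and has strictly larger project power than the sceptical $p$-value. Its shrinkage condition is that the pooled estimate be at least half the original estimate. For $\alpha\le0.025$ and $c\to\infty$ the best guarantee is of order $c^{-1/2}$, with a constant between about 10.7 and 11.0 at $\alpha=0.025$.

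## 1 Introduction

Replication studies usually report smaller effects than the studies they repeat. In the Social Sciences Replication Project the estimates were halved on average (Camerer et al., 2018). A criterion for replication success should therefore limit both false positive claims and claims of success after severe shrinkage.

The two-trials rule, which requires significance of both studies at one-sided level $\alpha$, does only the first. Its overall Type-I error (T1E) rate is $\alpha^2$, but it puts no floor under the ratio of the two estimates. The sceptical $p$-value of Held (2020) takes that ratio into account. In its nominal and golden versions, the ratio required for a given original result stays away from zero however large the replication is (Held et al., 2022). The sceptical Bayes factor shares this property (Pawel and Held, 2022). None of these three methods is calibrated to an exact T1E rate.

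Micheloud, Balabdaoui and Held (2023) obtained exact overall T1E control by letting the success level depend on the variance ratio $c$. Their *controlled* sceptical $p$-value also bounds the partial T1E rate and improves on the project power of the two-trials rule. The recalibration removes the penalty on shrinkage, however, and they conclude that a single criterion cannot deliver both exact control and such a penalty. They point instead to a separate test of relevance, as in Rosenkranz (2021). Later proposals based on the sum of the $p$-values are exact, but do not restrict shrinkage either (Held, 2024; Held et al., 2024).

Here we determine how much protection against shrinkage can be added to the controlled sceptical $p$-value while its error bounds and its project power are kept. There is none if the replication is no larger than the original study. For $1<c\le10$ and $\alpha\le0.025$, one can guarantee a relative effect size of exactly $(c-1)/(2c)$ and gain project power at the same time. In this range the two goals are compatible. The conflict described by Micheloud et al. does appear as $c\to\infty$, and we find its rate. We know of no earlier bounds on this trade-off.

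Section 2 sets out the framework and gives an upper bound for all criteria (Section 2.3). Section 3 presents the criterion that attains it (Section 3.1), its $p$-value (Section 3.2), the limit of large replications (Section 3.3) and formulas for design (Section 3.4). Two replications are reanalysed in Section 4, and Section 5 discusses limitations. Proofs are in the Supporting Material (SM).

## 2 A framework for shrinkage guarantees

Let $\hat\theta_i\sim \mathrm N(\theta_i,\sigma_i^2)$, $i\in\{o,r\}$, be the independent original and replication estimates. The variances are known and $c=\sigma_o^2/\sigma_r^2$ is fixed in advance; usually $c$ is the relative sample size. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put $\bar\Phi=1-\Phi$, $z_i=\hat\theta_i/\sigma_i$ and $p_i=\bar\Phi(z_i)$. The relative effect size is
$$d=\hat\theta_r/\hat\theta_o=z_r/(\sqrt c\,z_o).$$

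A *criterion* is any measurable, possibly randomized, rule that declares success or failure from $(z_o,z_r)$. Let $\Pr_\mu$ denote probability when $\theta_o=\theta_r=\mu\sigma_o$. The probability of success is the *overall T1E rate* for $\mu=0$ and the *project power* for $\mu>0$.

For $0<\alpha<1/2$, the controlled sceptical $p$-value has success region
$$S=\left\{z_o>z_\gamma,\ z_r>z_\gamma,\ (z_o^2-z_\gamma^2)(z_r^2-z_\gamma^2)\ge c\,z_\gamma^4\right\},\tag{1}$$
where $z_\gamma>0$ is determined by $\Pr_0(S)=\alpha^2$. Success requires both $p$-values to be below $\gamma=\bar\Phi(z_\gamma)$. Hence $\gamma$ bounds the *partial T1E rate*, the probability of success when one of the effects is zero. At $\alpha=0.025$, $\gamma$ is 0.065 for $c=1$ and 0.14 for $c=10$ (Micheloud et al., 2023).

### 2.1 Lossless criteria

We call a criterion *lossless* if

- **(L1)** its overall T1E rate is exactly $\alpha^2$;
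- **(L2)** success requires $\max\{p_o,p_r\}\le\gamma$;
- **(L3)** its project power is at least $\Pr_\mu(S)$ for every $\mu>0$.

A criterion *guarantees* $d_0$ if success requires $\hat\theta_o>0$ and $d\ge d_0$. The region $S$ guarantees no positive value, since any fixed $z_r>z_\gamma$ leads to success once $z_o$ is large. Our object of study is
$$D(c,\alpha)=\sup\{d_0\ge0:\text{ some lossless criterion guarantees }d_0\}.$$

### 2.2 Conditioning on the pooled estimate

Let $\hat\theta=(\hat\theta_o+c\,\hat\theta_r)/(1+c)$ be the fixed-effect meta-analytic estimate. Put
$$m=\frac{\hat\theta}{\sigma_o}=\frac{z_o+\sqrt c\,z_r}{1+c},\qquad z_{\rm MA}=\sqrt{1+c}\;m,\qquad \tau^2=\frac c{1+c}.$$
Under $\Pr_\mu$ we have $z_o\mid m\sim\mathrm N(m,\tau^2)$ for every $\mu$. The overall T1E rate and the project power of $S$ therefore depend only on $s(m)=\Pr_0(S\mid m)$. Success probability can be moved along a line of constant $m$, from small to large $d$, without changing either. This is a standard use of sufficiency (Lehmann and Romano, 2005).

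Let $W$ be another region, with $w(m)=\Pr_0(W\mid m)$, and suppose that $T=W\cap\{m\ge m_0\}$ has overall T1E rate $\alpha^2$. The likelihood ratio $L_\mu(m)=\exp\{(1+c)(\mu m-\mu^2/2)\}$ is strictly increasing in $m$ for $\mu>0$, and
$$\Pr\nolimits_\mu(T)-\Pr\nolimits_\mu(S)=\mathrm E_0\Big[\big\{w(m)1_{\{m\ge m_0\}}-s(m)\big\}\big\{L_\mu(m)-L_\mu(m_0)\big\}\Big].\tag{2}$$
If $w\ge s$ on $[m_0,\infty)$, the integrand is non-negative everywhere and $T$ satisfies (L3). If also $w>s$ for all large $m$, the gain in power is strict.

### 2.3 An upper bound for all criteria

Define
$$d_c=\max\left\{0,\frac{c-1}{2c}\right\},\qquad z_*=\frac{\hat\theta_r-d_c\hat\theta_o}{\sqrt{\sigma_r^2+d_c^2\sigma_o^2}},\qquad \nu=\mathrm E(z_*).$$
Thus $z_*$ is the $z$-statistic for the hypothesis $\theta_r\le d_c\theta_o$. For $c\le1$ it equals $z_r$. For $c\ge1$,
$$z_*=2m-z_o,\tag{3}$$
so for $\hat\theta_o>0$ the condition $d\ge d_c$ is equivalent to $\hat\theta\ge\hat\theta_o/2$.

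Equation (3) shows where $d_c$ comes from. For $c\ge1$, reflection in the line of equal effects maps $z_o$ to $z_*$, so the events $z_*<0$ and $z_o<0$ are equally likely under every $\Pr_\mu$. The sceptical $p$-value already fails on the second event. Failing on the first may then be affordable, while failing on a wider angle is not.

**Result 1** (SM A). *Let $c>0$ and $0<\alpha<1/2$. The limits below are for $\theta_o\to\infty$, uniformly over $0\le\theta_r\le\theta_o$.*

*(a) Every criterion satisfying (L3) has*
$$\Pr(\text{success})\ge\Phi(\nu-z_\gamma)-o(1).\tag{4}$$
*If (L3) holds with the two-trials rule in place of $S$, then (4) holds with $z_\alpha=\Phi^{-1}(1-\alpha)$ in place of $z_\gamma$. In either case the criterion guarantees no $d_0>d_c$.*

*(b) Some lossless criterion has $\Pr(\text{success})=\Phi(\nu-z_\gamma)+o(1)$. For $c>1$ it also guarantees a positive $d_0$.*

*Hence $D(c,\alpha)\le d_c<1/2$, and $D(c,\alpha)>0$ if and only if $c>1$.*

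For large effects, the strictest lossless criterion thus behaves like a level-$\gamma$ test of $\theta_r\le d_c\theta_o$. At a fixed true ratio $\theta_r/\theta_o\in[0,1]$, the smallest possible limiting success probability is $0$, $\gamma$ or $1$, according as the ratio is below, equal to or above $d_c$.

## 3 Success regions with a shrinkage guarantee

### 3.1 A criterion that attains the bound

Consider the success region
$$T_\alpha=\left\{\max\{p_o,p_r\}\le\gamma,\quad \hat\theta\ge\hat\theta_o/2,\quad z_{\rm MA}\ge u_\alpha\right\},\tag{5}$$
with $\gamma$ as in (1). Combining a pooled test with a relaxed threshold for each study is a known idea from drug regulation (see Maca et al., 2002). The point here is that the power it gains over (1) pays for the middle condition, at every effect size.

**Result 2** (SM B and C). *Let $1<c\le10$ and $0<\alpha\le0.025$.*

*(a) There is a unique $u_\alpha$ with $\Pr_0(T_\alpha)=\alpha^2$, and then*
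$$\Pr\nolimits_\mu(T_\alpha)>\Pr\nolimits_\mu(S)\quad\text{for every }\mu>0.$$
*So $T_\alpha$ is lossless and*
$$D(c,\alpha)=\frac{c-1}{2c}.\tag{6}$$

*(b) Among lossless criteria that guarantee $d_c$, $T_\alpha$ has the largest project power at every $\mu>0$.*

*(c) The regions are nested: $T_{\alpha'}\subset T_\alpha$ for $0<\alpha'<\alpha$.*

A successful replication then retains at least 25% of the original estimate if $c=2$, 40% if $c=5$ and 45% if $c=10$. By Result 1, no lossless criterion can raise these figures.

### 3.2 A $p$-value with exact Type-I error control

Nestedness turns (5) into a single quantitative measure. For $1<c\le10$, let $p_T$ be the infimum of the levels $\alpha\le0.025$ at which the data fall in $T_\alpha$, with $p_T=1$ if there is no such level. The event $\{p_T\le\alpha\}$ contains $T_\alpha$. It equals $T_\alpha$ for $\alpha=0.025$, and otherwise lies in every $T_{\alpha'}$ with $\alpha<\alpha'\le0.025$. Therefore
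$$\Pr\nolimits_0(p_T\le\alpha)=\alpha^2\quad\text{for all }\alpha\le0.025.$$
On this range $p_T$ has what Micheloud et al. call exact squared T1E control.

### 3.3 The limiting case of large replications

Exact control cannot be combined with one fixed guarantee $d_0>0$ for all $c$. The wedge $\{z_o>0,\ d\ge d_0\}$ has null probability $\operatorname{arccot}(d_0\sqrt c)/(2\pi)$, so (L1) forces $d_0\le\cot(2\pi\alpha^2)/\sqrt c$. At $\alpha=0.025$ this is about $255/\sqrt c$. Project power imposes a much tighter limit.

Let $b>0$ solve $\Pr_0(z_o>0,\ z_oz_r\ge b)=\alpha^2$. This is the critical value of the product rule that Micheloud et al. obtain as $c\to\infty$. Let $q=\Phi^{-1}(3/4)$, so that $q^2\approx0.455$ is the median of the $\chi^2_1$ distribution.

**Result 3** (SM D). *For $0<\alpha\le0.025$,*
$$\frac b{q^2}\ \le\ \liminf_{c\to\infty}\sqrt c\,D(c,\alpha)\ \le\ \limsup_{c\to\infty}\sqrt c\,D(c,\alpha)\ \le\ \frac{b/q+\phi(b/q)}{\Phi^{-1}\{3/4-1/(8b^2)\}}.\tag{7}$$

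The ratio of the two bounds tends to one as $\alpha\to0$. At $\alpha=0.025$ we have $b\approx4.87$, and the bounds are about 10.7 and 11.0.

### 3.4 Design of replication studies

Given $z_o\ge z_\gamma$, criterion (5) is met if and only if
$$z_r\ge z_r^{\min}=\max\left\{z_\gamma,\ \frac{c-1}{2\sqrt c}\,z_o,\ \frac{\sqrt{1+c}\,u_\alpha-z_o}{\sqrt c}\right\}.$$
The conditional T1E rate is $\bar\Phi(z_r^{\min})$, and the conditional power at $\theta_r=\hat\theta_o$ is $\Phi(\sqrt c\,z_o-z_r^{\min})$. The threshold $u_\alpha$ solves
$$\int_{z_\gamma}^\infty\bar\Phi(z_r^{\min})\,\phi(z_o)\,dz_o=\alpha^2.$$
It is at most $\Phi^{-1}(1-\alpha^2)$, which is about 3.23 at $\alpha=0.025$.

As $z_o\to\infty$, the conditional T1E rate tends to zero under (5) and to $\gamma$ under (1). For example, take $\alpha=0.025$, $c=10$ and $z_o=3.5$. The sceptical $p$-value accepts $d$ down to about 0.14 and has a conditional T1E rate of about 6%. Criterion (5) requires $d\ge0.45$, that is, $z_r\ge4.98$.

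## 4 Application

Table 1 shows two study pairs with large replications. The values of $c$, $d$, $p_o$ and $p_r$ are from Held et al. (2022, Table 2).

| Original study | $c$ | $p_o$ | $p_r$ | $d$ | $d_c$ | Criterion (5) |
|---|---|---|---|---|---|---|
| Pyc and Rawson | 9.18 | 0.011 | 0.004 | 0.38 | 0.446 | failure |
| Nichols | 9.40 | 0.015 | 0.0006 | 0.49 | 0.447 | success |

*Table 1: Two replications assessed at $\alpha=0.025$.*

Both pairs pass the two-trials rule. Both also pass the controlled sceptical $p$-value, since their nominal sceptical $p$-values of about 0.11 and 0.10 are below $\gamma$, which is close to 0.14. Criterion (5) separates them. The first fails because the pooled estimate is less than half the original one. The second meets that condition and has $z_{\rm MA}\approx3.75>3.23$.

## 5 Discussion

For $1<c\le10$ and $\alpha\le0.025$, one criterion combines exact overall T1E control, the partial T1E bound of the controlled sceptical $p$-value, larger project power and a floor on the relative effect size. The upper bounds in Results 1 and 3 use only (L3). It is therefore project power that limits the floor, and giving up exactness would not loosen these bounds.

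Some qualifications apply. As in the overall T1E and project power calculations of Micheloud et al., $c$ is fixed in advance. Condition (L2) preserves the bound on the partial T1E rate, but the rate at a particular pair of effects may increase. Criterion (5) is not monotone in $z_o$: a larger original estimate can turn success into failure. Any positive guarantee has this consequence.

The bound $d_c$ comes from requiring (L3) at arbitrarily large effects. More may be possible if power is only compared over a bounded range. We have also not determined $D(c,\alpha)$ for finite $c>10$. The limit 10 is a feature of our proof, although (7) shows that (6) must eventually fail. Locating the point where it does is left open.

---

# Supporting Material

Write $x=z_o$, $y=z_r$ and $z=z_\gamma$. Put $k=\sqrt c\,d_c$ and $\kappa=\sqrt{1+k^2}$, so that $z_*=(y-kx)/\kappa$.

The *section* of a region at $m$ is the set of $x$ for which $(x,y)$ lies in the region when $y=\{(1+c)m-x\}/\sqrt c$. Conditional probabilities refer to $x\mid m\sim\mathrm N(m,\tau^2)$. On $S$ we have $0<y\le(1+c)m/\sqrt c$ and $x^2\ge z^2+cz^4/y^2$, so
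$$x\ge\ell(m):=\sqrt{z^2+\tau^4z^4/m^2}\quad\text{on }S.\tag{8}$$

Let $h=\phi/\bar\Phi$. Sampford (1953) showed that $0<h'<1$, and that $h(t)>(3t+\sqrt{t^2+8})/4$ for $t>-1$. Since $h(0)<0.8$ and $3\sqrt{t^2+8}\ge t+8$,
$$(5t+4)/6\le h(t)\le t+0.8\qquad(t\ge0).\tag{9}$$

## A The upper bound and its asymptotic sharpness

### A.1 Proof of Result 1(a)

Fix $\varepsilon>0$ and put $\bar\mu=\mu\min\{1,\sqrt c\}$. There is a constant $C$ such that $S$ contains every point with $\min\{x,y\}\ge z+\varepsilon$ and $\max\{x,y\}\ge C$. By (L3), the failure probability of the criterion satisfies
$$\Pr\nolimits_\mu(\text{failure})\le2\Phi(z+\varepsilon-\bar\mu)+\Phi(C-\bar\mu)^2\le\Phi(z+2\varepsilon-\bar\mu)\tag{10}$$
for all large $\mu$. The two-trials rule fails with probability at most $2\Phi(z_\alpha-\bar\mu)$, so with that benchmark (10) holds with $z_\alpha$ in place of $z$.

Let $(\mu_o,\mu_r)$ be the true mean of $(x,y)$, where $0\le\mu_r\le\sqrt c\,\mu_o$. Let $n=(-k,1)/\kappa$, a unit vector. There are $t\ge0$ and $\mu$ with
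$$(\mu_o,\mu_r)+t\,n=(\mu,\sqrt c\,\mu).$$
Taking the inner product with $n$ gives $\nu+t=\bar\mu$. Taking it with $(1,k)$ gives $\mu(1+k\sqrt c)=\mu_o+k\mu_r\ge\mu_o$. Thus (10) applies at this $\mu$ once $\mu_o$ is large, whatever $\mu_r$ is.

Consider two normal distributions with identity covariance whose means are a distance $t$ apart. By the Neyman–Pearson lemma, a $[0,1]$-valued function with expectation at most $\Phi(v)$ under one has expectation at most $\Phi(v+t)$ under the other. The failure probability at $(\mu_o,\mu_r)$ is therefore at most
$$\Phi(z+2\varepsilon-\bar\mu+t)=\Phi(z+2\varepsilon-\nu)\le\Phi(z-\nu)+\varepsilon.$$
This proves (4).

If $d_0>d_c$, take $\theta_r=\delta\theta_o$ with $d_c<\delta<\min\{d_0,1\}$. As $\theta_o\to\infty$ we have $\nu\to\infty$, so the success probability tends to one. But $\Pr(d\ge d_0)\to0$, so $d_0$ is not guaranteed. $\square$

### A.2 Proof of Result 1(b)

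By (4), only an upper bound on the success probability is needed. For $c\le1$ the region $S$ will do, since success implies $z_*=y\ge z$.

For $c>1$, define $x^*(m)\ge z$ by $\Pr\{z<x\le x^*(m)\mid m\}=s(m)$, and let $R=\{z<x\le x^*(m)\}$. Then $R$ has the same overall T1E rate and project power as $S$. A non-empty section of $S$ lies in $[z,(1+c)m-\sqrt c\,z]$, and hence so does the section of $R$. Thus $x,y\ge z$ on $R$, and $R$ is lossless.

By (8), for large $m$,
$$\Pr\{x>x^*(m)\mid m\}\ \ge\ \Pr\{z\le x\le\ell(m)\mid m\}\ \ge\ \frac{\ell(m)-z}{\tau}\,\phi\Big(\frac{m-z}\tau\Big).$$
Here $\ell(m)-z$ is of exact order $m^{-2}$. For any $\varepsilon>0$, the right-hand side therefore exceeds $\bar\Phi\{(m-z+\varepsilon)/\tau\}$ for all $m$ beyond some $m_\varepsilon>0$. For those $m$ we get $x^*(m)\le2m-z+\varepsilon$.

By (3), success now implies $m\le m_\varepsilon$ or $z_*\ge z-\varepsilon$. The probability of the first event tends to zero uniformly, because $\mathrm E(m)\ge\mu_o/(1+c)$. The second has probability $\Phi(\nu-z+\varepsilon)$, which gives the required upper bound.

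Finally take $\varepsilon=z$. On $R$ we then have either $d\ge d_c$, or both $x\le(1+c)m_\varepsilon$ and $y\ge z$. In both cases $d$ is bounded away from zero. $\square$

## B Project power of the new criterion

### B.1 The threshold $z$ exceeds one

The null probability of (1) is decreasing in $z$ and in $c$. For $z=1$ and $c=10$, the region contains $\{x,y\ge2.05\}$, the set $\{1.74\le x<2.05,\ y\ge2.45\}$, and the latter set with $x$ and $y$ exchanged. These disjoint sets have total probability
$$\bar\Phi(2.05)^2+2\{\bar\Phi(1.74)-\bar\Phi(2.05)\}\,\bar\Phi(2.45)>0.0007>0.025^2.$$
So $z>1$ whenever $c\le10$ and $\alpha\le0.025$.

### B.2 Reduction to a one-dimensional inequality

Let $W=\{x\ge z,\ y\ge z,\ x\le2m\}$. We shall show that
$$w(m)\ge s(m)\text{ for all }m,\text{ with strict inequality for all large }m.\tag{11}$$

Put $a=1/c\in[0.1,1)$, $\xi=x/z$, $\rho=y/(\sqrt c\,z)$ and $\eta=m/z$. Then $\rho=\eta+a(\eta-\xi)$, and
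$$S=\{\xi>1,\ \rho>\sqrt a,\ (\xi^2-1)(\rho^2-a)\ge1\},\qquad W=\{1\le\xi\le2\eta,\ \rho\ge\sqrt a\}.$$
Given $\eta$, we have $\xi\sim\mathrm N(\eta,\lambda^{-2})$, where $\lambda=z\sqrt{1+a}\ge\sqrt{1+a}>1.04$.

If the section of $S$ has no point with $\xi>2\eta$, it is contained in that of $W$, and $w\ge s$. From now on suppose that it has such a point. This holds for all large $\eta$, because $a<1$. We prove that $w>s$ in this case.

On $S$ we have $\xi\rho\ge1$, so $(1+a)\eta=\rho+a\xi\ge2\sqrt a$. Hence $\eta\ge2\sqrt{0.1}/1.1>0.57$. Since $\rho$ decreases with $\xi$, the section of $W$ is the whole interval $[1,2\eta]$.

If the section of $S$ lies in $[g,\infty)$ for some $g>1$, then
$$w-s\ \ge\ \Pr(1\le\xi\le2\eta)-\Pr(\xi\ge g)\ =\ \Pr(1\le\xi\le g)-\Pr(\xi\ge2\eta).\tag{12}$$
It is enough to find such a $g$ with $Q>1$, where
$$Q(\lambda,\eta,g)=\frac{\Phi\{\lambda(g-\eta)\}-\Phi\{\lambda(1-\eta)\}}{\bar\Phi(\lambda\eta)}=\lambda\,h(\lambda\eta)\int_1^g e^{\lambda^2(\eta\xi-\xi^2/2)}\,d\xi.\tag{13}$$

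### B.3 The case $\eta\ge1.2$

On the section of $S$ we have $\rho\le\rho_1:=\eta+a(\eta-1)$, so we may take $g=\sqrt{1+\rho_1^{-2}}$. Then
$$g-1\ge\frac1{2\rho_1^2+1/2},\qquad g<1.4\le2\eta-1.$$
The second bound gives $\eta\xi-\xi^2/2\ge\eta-1/2$ on $[1,g]$. Moreover,
$$\rho_1^2\le\eta^2e^{2a(\eta-1)/\eta}\le\eta^2e^{a(\eta-1/2)},$$
where the last step holds because $\eta^2-5\eta/2+2>0$. Using $\lambda^2\ge1+a$ and (9), we obtain
$$Q\ \ge\ \frac{1.04\,h(\eta)\,e^{(1+a)(\eta-1/2)}}{(2\eta^2+1/2)\,e^{a(\eta-1/2)}}\ \ge\ \frac{1.04\,(5\eta+4)\,e^{\eta-1/2}}{12\eta^2+3}.$$
The last expression exceeds 1.03 at $\eta=1.2$. Its derivative has the sign of $20\eta^3-4\eta^2-27\eta+9$, which equals 5.4 at $\eta=1.2$ and increases thereafter. So $Q>1$.

### B.4 The case $0.57\le\eta\le1.2$

Two monotonicity properties reduce this case to six evaluations.

First, the integral form in (13) shows that $Q$ increases with $\eta$.

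Second, if $2\eta>1$, the inequality $Q>1$ persists when $\lambda$ increases. Indeed, by the identity in (12) it is equivalent to
$$\int_1^{\min\{g,2\eta\}}e^{\lambda^2(\eta\xi-\xi^2/2)}\,d\xi>\int_{\max\{g,2\eta\}}^\infty e^{\lambda^2(\eta\xi-\xi^2/2)}\,d\xi,$$
and the exponent is non-negative on the left and non-positive on the right.

On an interval $[\eta_-,\eta_+]$, it therefore suffices to find one $g$ that is valid throughout and has $Q(1.04,\eta_-,g)>1$.

Every point of the section of $S$ has $\xi>\eta$. Otherwise $\xi\le1.2$ and $\rho\le1.4$, which would give $(\xi^2-1)\rho^2\le0.44\times1.96<1$. As $a\ge0.1$, it follows that $\sqrt{0.1}<\rho\le1.1\eta_+-0.1\xi$, and hence
$$\psi(\xi):=(\xi^2-1)\{(1.1\eta_+-0.1\xi)^2-0.1\}\ge1$$
on the section.

On the interval where $\xi>1$ and $1.1\eta_+-0.1\xi>\sqrt{0.1}$, the function $\psi$ is a product of four positive affine functions, so it is log-concave. This interval contains 3 when $\eta_+\ge0.7$. If $1<g<3$ and $\psi(g)<\min\{1,\psi(3)\}$, then $\psi<1$ on $(1,g]$, so $g$ is valid.

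| $\eta_-$ | $\eta_+$ | $g$ | $\psi(g)$ | Numerator of $Q$ | Denominator of $Q$ |
|---|---|---|---|---|---|
| 0.57 | 0.7 | 2.50 | 0.895 | 0.305 | 0.277 |
| 0.7 | 0.8 | 1.90 | 0.982 | 0.272 | 0.233 |
| 0.8 | 0.9 | 1.64 | 0.984 | 0.226 | 0.203 |
| 0.9 | 1.0 | 1.49 | 0.981 | 0.189 | 0.175 |
| 1.0 | 1.1 | 1.39 | 0.976 | 0.157 | 0.149 |
| 1.1 | 1.2 | 1.32 | 0.974 | 0.132 | 0.126 |

*Table 2: The fraction in (13) at $\lambda=1.04$ and $\eta=\eta_-$. Computed entries are accurate to 0.001.*

In the first row $\psi(3)=0.9672$, and in the other rows $\psi(3)>1.89$. Each $g$ is therefore valid, and each numerator exceeds its denominator. This proves (11).

### B.5 Proof of Result 2(a) and (b)

By (11), $\Pr_0(W)>\alpha^2$. The function $m_0\mapsto\Pr_0(W\cap\{m\ge m_0\})$ is continuous and falls from $\Pr_0(W)$ to zero. The set $\{w>0\}$ is a half-line, so this function is strictly decreasing wherever it is below $\Pr_0(W)$. It thus takes the value $\alpha^2$ exactly once, which defines $u_\alpha=\sqrt{1+c}\,m_0$.

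The strict gain in power follows from (2) and (11). By (3), $T_\alpha$ guarantees $d_c$, and Result 1 then gives (6).

Any lossless criterion that guarantees $d_c$ succeeds only on $W$, so its conditional success probability given $m$ is at most $w(m)$. Applying (2) with this criterion in place of $S$ proves (b). $\square$

## C Nestedness of the success regions

Fix $1<c\le10$ and regard $z\ge1$ as a variable. Let $N(z)$ be the null probability of (1). For fixed $u$, let
$$G(z_1,z_2)=\Pr\nolimits_0(x\ge z_1,\ y\ge z_2,\ y\ge kx,\ z_{\rm MA}\ge u).$$
We show that $G(z,z)/N(z)$ is strictly increasing.

The ray at angle $\omega\in(0,\pi/2)$ enters (1) at a radius $z\,r(\omega)$ and then stays inside. By the inequality of arithmetic and geometric means, $x^2+y^2\ge2(1+\sqrt c)z^2$ on (1), so $r(\omega)^2\ge2(1+\sqrt c)$. From $N(z)=(2\pi)^{-1}\int_0^{\pi/2}e^{-z^2r(\omega)^2/2}\,d\omega$ we get
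$$-\frac d{dz}\log N(z)\ge2(1+\sqrt c)\,z.\tag{14}$$

Given $y$, the probability of the three conditions in $G$ other than $y\ge z_2$ is non-decreasing in $y$. Hence
$$-\frac{\partial\log G}{\partial z_2}\le h(z_2)\le z_2+0.8.$$

Given $x$, the probability of the three conditions other than $x\ge z_1$ is $\bar\Phi(\max\{e(x),kx\})$ for a non-increasing function $e$. This is $\bar\Phi(kx)$ times a non-decreasing function of $x$. With $f(x)=\phi(x)\bar\Phi(kx)$, it follows that
$$-\frac{\partial\log G}{\partial z_1}\le\frac{f(z_1)}{\int_{z_1}^\infty f(x)\,dx}.$$
By (9), $-(\log f)'(x)\le\kappa^2x+0.8k$ for $x\ge0$. So for $x\ge z_1$,
$$\frac{f(x)}{f(z_1)}\ge\frac{\phi(\kappa x+0.8k/\kappa)}{\phi(\kappa z_1+0.8k/\kappa)}.$$
Integrating, and using $k+\kappa=\sqrt c$, gives
$$-\frac{\partial\log G}{\partial z_1}\le\kappa\,h(\kappa z_1+0.8k/\kappa)\le\kappa^2z_1+0.8\sqrt c.$$

Next, $1+\kappa^2=(c+6+1/c)/4<1.2(1+\sqrt c)$ for $1\le c\le10$. This holds at both endpoints, and the left-hand side is convex in $\sqrt c$. For $z\ge1$ we conclude that
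$$-\frac d{dz}\log G(z,z)\le(1+\kappa^2)z+0.8(1+\sqrt c)<2(1+\sqrt c)\,z.$$
Together with (14), this proves the monotonicity.

Now let $\alpha'<\alpha\le0.025$, with thresholds $z'>z>1$, and take $u=u_\alpha$. Then $G(z,z)=N(z)$, so $G(z',z')>N(z')=\alpha'^2$. Hence $u_{\alpha'}>u_\alpha$, and $T_{\alpha'}\subset T_\alpha$. $\square$

## D The best guarantee as $c\to\infty$

If $z$ in (1) is replaced by $\sqrt{b'}\,c^{-1/4}$ with $b'>0$, the indicator of the region converges almost everywhere to that of $\{x>0,\ xy\ge b'\}$. Comparing null probabilities for $b'<b$ and $b'>b$ shows that $\sqrt c\,z^2\to b$. So $z\to0$, and the indicator of $S$ converges almost everywhere to that of $\{x>0,\ xy\ge b\}$. This region contains $\{x,y\ge\sqrt b\}$, so $b\ge z_\alpha^2>3.8$.

### D.1 The lower bound

We first show that
$$\bar\Phi(A)+\bar\Phi(B)<1/2\quad\text{if }A,B>0\text{ and }AB>q^2.\tag{15}$$
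It suffices to prove the weak inequality for $A=qe^t$ and $B=qe^{-t}$ with $t\ge0$. The sum equals $1/2$ at $t=0$ and tends to $1/2$ as $t\to\infty$. Its derivative $B\phi(B)-A\phi(A)$ has the sign of $q^2\sinh(2t)-2t$, which is first negative and then positive. This proves (15).

Fix $0<K<b/q^2$ and redefine $W=\{x\ge z,\ y\ge z,\ y\ge Kx\}$. Index the sections by $u=\sqrt{1+c}\,m$, which is standard normal under $\Pr_0$. By (15),
$$\int_0^\infty\{\Phi(u/K)-\tfrac12\}\,\phi(u)\,du>\int_0^\infty\bar\Phi(b/u)\,\phi(u)\,du=\alpha^2.$$
Choose $u_0>0$ so that the first integral still exceeds $\alpha^2$ when restricted to $u\ge u_0$.

For large $c$ and all $u\ge u_0$, the section of $W$ is $[z,x_K]$, where $x_K=\sqrt{1+c}\,u/(1+K\sqrt c)$. Its conditional probability tends to $\Phi(u/K)-1/2$. For large $c$ there is thus a threshold $u'>u_0$ such that $T=W\cap\{u\ge u'\}$ has overall T1E rate $\alpha^2$.

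This region satisfies (L2) and guarantees $K/\sqrt c$. By (2), it is lossless if $w\ge s$ for all $u\ge u_0$. By (8),
$$w-s\ge\Pr(z\le x\le\ell\mid u)-\Pr(x\ge x_K\mid u),\tag{16}$$
where $\ell=\sqrt{z^2+b_c^2/u^2}$ and $b_c=\tau\sqrt c\,z^2\to b$.

For all large $c$ we have $z\le1$, $\tau\ge1/2$ and $b/2\le b_c\le2b$. We also have $m\le u/(4K)$ and $x_K-m\ge3u/(4K)$ for every $u>0$. If $u\ge\max\{2b,8K\}$, then
$$\ell\le2,\qquad \ell-z\ge\frac{b^2}{12u^2},\qquad |x-m|\le\frac u{4K}\ \text{ for }x\in[z,\ell].$$
The right-hand side of (16) is then at least
$$\frac{b^2}{12u^2}\,\phi\Big(\frac u{2K}\Big)-\bar\Phi\Big(\frac{3u}{4K}\Big).$$
This is positive for all $u\ge u_1$, where $u_1\ge\max\{u_0,2b,8K\}$ does not depend on $c$.

On $[u_0,u_1]$, the right-hand side of (16) converges uniformly to $1/2-\bar\Phi(b/u)-\bar\Phi(u/K)$. This limit is continuous, and positive by (15). So $T$ is lossless for all large $c$. Letting $K\uparrow b/q^2$ gives the first inequality in (7).

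### D.2 The upper bound

Suppose that $K>0$ and $\sqrt c\,D(c,\alpha)>K$ along a sequence $c\to\infty$. By (L3),
$$\Pr\nolimits_\mu(x>0,\ y\ge Kx)\ge\Pr\nolimits_\mu(S)\quad\text{for all }\mu>0.$$
Put $v=b/q$, take $\mu=v/\sqrt c$ and pass to the limit. With $y\sim\mathrm N(v,1)$ and $y_+=\max\{y,0\}$, we obtain
$$\mathrm E\,\Phi(y_+/K)-\tfrac12\ge\mathrm E\,F(y),\tag{17}$$
where $F(y)=\bar\Phi(b/y)$ for $y>0$ and $F(y)=0$ otherwise.

The function $\Phi$ is concave on $[0,\infty)$, and $\mathrm E\,y_+=v\Phi(v)+\phi(v)\le v+\phi(v)$. By Jensen's inequality, the left-hand side of (17) is at most $\Phi\{(v+\phi(v))/K\}-1/2$.

The function $F$ is smooth on the real line. For $y>0$ and $B=b/y$,
$$F''(y)=\phi(B)\,B^3(B^2-2)/b^2.$$
This is smallest at $B=1$, so $F''\ge-\phi(1)/b^2>-1/(4b^2)$. Taylor's theorem at $v$, where $F(v)=1/4$, gives $\mathrm E\,F(y)\ge1/4-1/(8b^2)$. Hence
$$\Phi\Big(\frac{v+\phi(v)}K\Big)\ge\frac34-\frac1{8b^2}>\frac12.$$
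Solving for $K$ gives the last inequality in (7). $\square$
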